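\documentclass[authoryear]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem*{dfn}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{Estimating Trees with No Common Mechanism: Four States and Eleven Taxa Suffice for Filtered Equal-Input and Tamura--Nei Characters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Morphological characters cannot be expected to share edge lengths, state frequencies, or even a number of states, and they are recorded only after filtering. We ask whether a tree can be inferred when all of these features are unknown and vary arbitrarily from character to character.

We prove that it can, for characters that follow equal-input models on a binary tree with at least $11$ leaves, provided a positive proportion of them have at least four states and positive, finite edge lengths. The filter may be arbitrary on parsimony-noninformative patterns, and may retain informative ones with any positive probability depending on the number of states shown. No genericity assumption is made, and state labels are not used. The same holds for DNA under site-specific Tamura--Nei models. If a fixed proportion of characters have parameters bounded away from degeneracy, the tree is recovered in polynomial time from polynomially many characters. For equal-input models with five states and $14$ taxa, identifiability persists when the filter depends on all the state counts. The proofs use linear inequalities on six and nine taxa whose coefficients, unlike those of Lake's invariants, do not involve the state frequencies. We also show that identifiability fails for equal-input models on $7$ taxa, even without filtering.
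\end{abstract}

\end{frontmatter}

\section{Introduction}

Model-based inference from discrete morphological data rests mainly on the M$k$ model of \citet{Lewis2001}. Systematists rarely record constant characters, and often record only parsimony-informative ones, so the model is conditioned on this filtering \citep{Lewis2001,Nylander2004}. \citet{AHR2010} supplied the theoretical justification. They showed that informative patterns do not determine a $4$-taxon tree, but do determine any tree with at least $8$ taxa, even under the general Markov model.

That theorem assumes that all characters are drawn from one process. The assumption is hard to defend for a matrix in which one column describes teeth and the next describes feathers. The lineages in which one trait changes quickly need not be those in which another does, and \citet{Goloboff2019} found that morphological matrices fit shared edge lengths much less well than DNA does. Traits also differ in how many states they can take and in how readily each state arises. Neither feature can be read from a single column, whose state labels are in any case arbitrary.

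The alternative is to assume \emph{no common mechanism}, so that each character has its own numerical parameters and only the tree is shared. For the M$k$ model with character-specific edge lengths, maximum likelihood then coincides with parsimony \citep{TS1997}, which can be inconsistent \citep{Felsenstein1978}. It is therefore natural to ask whether \emph{any} method is consistent once characters are both filtered and allowed to differ in all these ways. A necessary condition is that mixtures of such characters on different trees never have the same distribution, that is, that the tree be identifiable.

\medskip

Several known results are negative. For two-state characters, unrestricted rate variation alone can make all trees produce the same distribution \citep{SSH1994}, and on four taxa two mixture components already cause ambiguity \citep{MS2007,SV2007}. Positive results usually restrict the mixture. For instance, \citet{RS2012} proved generic identifiability with a bounded number of components, and \citet{YAR2021} did so for amino acid models with fewer than $74$ frequency profiles. \citet{MR2012} treated mixtures of a bounded number of sufficiently different components on large trees.

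The main tool for unrestricted mixtures is a linear invariant, since a linear relation that holds for each component holds for their average. The invariants of \citet{Lake1987} identify the tree for arbitrary Jukes--Cantor and Kimura $2$-parameter mixtures \citep{SV2007}, and \citet{Steel2011} used linear invariants to obtain a consistent method for the four-state symmetric model with no common mechanism. Extensions were given by \citet{Cavender1989} and, for the equal-input model on any number of states, by \citet{CS2017}. However, the coefficients of these invariants are built from the state frequencies. The relevant frequency ratios must therefore be known, and must be the same for every character.

\medskip

Here we remove that requirement. We consider equal-input characters, each with its own number of states, state frequencies, edge lengths and filter. We show that every binary tree with at least $11$ taxa is identifiable, as long as a positive proportion of characters have at least four states and non-degenerate parameters. The filters allowed include those keeping only variable or only informative patterns. There is no exceptional set of parameters, and the proof gives a consistent polynomial-time estimator. With five states and $14$ taxa, identifiability also holds for unknown filters that depend on how many taxa show each state.

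The idea is to let additional taxa stand in for the unknown frequencies. Consider the tree $((1,2),3,(4,(5,6)))$. Let $Q(ij|kl)$ be the probability that these six taxa show four states, with $i,j$ sharing one and $k,l$ sharing another. We will see that
\begin{equation}\label{eq:intro}
Q(13|46)-Q(15|46)-Q(13|26)+Q(15|26)\ \ge\ 0
\end{equation}
for every equal-input process on this tree. Roughly, taxon $5$ serves as a control for chance agreement between $1$ and $3$, and taxon $2$ as a control for $4$ and $6$. A control is valid only if its state arose independently. But if $4$ and $6$ share a state by descent, the path joining them cuts $5$ off from $1$ and $3$, and the path from $1$ to $3$ does the same for $2$. Each comparison thus validates the control of the other. Inequalities of this type determine all splits with at least three taxa on each side, and related ones on nine taxa determine the cherries. Extra taxa are really needed, since we also show that trees with at most $7$ taxa are not identifiable.

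\smallskip

The results apply to molecular data as well. They cover the CAT model with equal exchangeabilities \citep{LP2004}, with an arbitrary distribution of positive profiles and arbitrary heterotachy. They also cover DNA in which every site follows its own model of the type introduced by \citet{TN1993}.

Finally, we note some limits. Our statistics use only characters that show at least four states, and these are a small part of many morphological matrices. The three-state case remains open. Our bound on the number of characters is polynomial but far from practical, and we make no claim about maximum likelihood or about numerical parameters.

\section{Filtered models with no common mechanism}\label{sec:models}

Let $X$ be a set of $n$ taxa. A \emph{tree} is an unrooted phylogenetic tree with leaf set $X$, and is binary unless stated otherwise. We use the standard terminology of splits, cherries and quartets \citep{SS2003}. A split is \emph{large} if each side has at least three taxa. A \emph{clade} is one side of a split, regarded as a rooted tree. The \emph{span} of $Y\subseteq X$ is the smallest subtree containing $Y$. A partition of a set of taxa is \emph{convex} on $T$ if the spans of its blocks are vertex-disjoint.

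A \emph{mechanism} on $T$ consists of a finite state set $S$, a strictly positive distribution $\pi$ on $S$ at an internal root vertex, and a Markov matrix $M_e$ on each edge directed away from the root. It produces a random \emph{pattern} $x\in S^X$. We consider two families, in both of which $\pi$ is stationary.

\begin{enumerate}
\item[(EI)] In the \emph{equal-input} family \citep{Felsenstein1981,CS2017}, $S$ is arbitrary and
$$M_e=(1-s_e)I+s_e\mathbf 1\pi,\qquad 0\le s_e\le 1,$$
where $\mathbf 1$ is a column of ones. The edge has positive, finite length when $0<s_e<1$. Taking $\pi$ uniform on $k$ states gives the M$k$ model.
\item[(TN)] In the \emph{Tamura--Nei} family, $S$ is the set of four nucleotides and $M_e=\exp R_e$. For $i\ne j$, the rate $R_e(i,j)$ is $\alpha_e\pi_j$ if $i,j$ are both purines, $\alpha_e'\pi_j$ if both are pyrimidines, and $\beta_e\pi_j$ otherwise. The numbers $\alpha_e,\alpha_e',\beta_e\ge0$ may vary freely among edges.
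\end{enumerate}

To treat the families together, call an ordered pair $(A,B)$ of disjoint two-element subsets of $S$ \emph{admissible} as follows. In the EI family every such pair is admissible. In the TN family the only admissible pair has $A$ the purines and $B$ the pyrimidines. For an admissible pair we can write
\begin{equation}\label{eq:decomp}
M_e=\Lambda_e+K_e,
\end{equation}
where both matrices are non-negative, and
\begin{enumerate}
\item[(1)] $\Lambda_e$ is diagonal, with diagonal constant on $A$ and constant on $B$;
\item[(2)] the two rows of $K_e$ indexed by $A$ are equal, the restriction of every row of $K_e$ to $A$ is proportional to that of $\pi$, and likewise for $B$.
\end{enumerate}
For EI, take $\Lambda_e=(1-s_e)I$. For TN, note that matrices with such a decomposition are closed under products and non-negative linear combinations, and include $\lambda I+R_e$ for large $\lambda$. They therefore include $M_e=e^{-\lambda}\exp(\lambda I+R_e)$. The diagonal of the resulting $\Lambda_e$ is positive, and $K_e$ is positive when the three rates are.

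\medskip

A pattern is \emph{informative} if at least two states each occur at least twice. A \emph{filter} is a function $\rho:S^X\to[0,1]$ giving the probability that a character with a given pattern is recorded. Except in Theorem \ref{thm:count}, we assume that
\begin{quote}
on informative patterns, $\rho(x)$ depends only on the number of distinct states in $x$.
\end{quote}
On other patterns $\rho$ is unrestricted. Thus one may keep all patterns, only variable ones, or only informative ones. One may also record autapomorphies for some taxa and not for others.

A \emph{character type} $\theta$ is a mechanism together with a filter for which $\E\rho>0$. It determines a distribution $q_\theta$, that of the pattern given that it is recorded. In the EI family, our positive results assume that only the partition of $X$ into sets of taxa sharing a state is observed. Neither the state labels nor the size of $S$ is then available, and $q_\theta$ is a distribution on partitions of $X$.

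\begin{dfn}
A type is \emph{$\epsilon$-regular} if $\rho\ge\epsilon$ on informative patterns and there is an admissible pair $(A,B)$ such that
$$\pi_i\ge\epsilon,\qquad \Lambda_e(i,i)\ge\epsilon,\qquad K_e(i,j)\ge\epsilon$$
for all edges $e$ and all $i,j\in A\cup B$. It is \emph{regular} if this holds for some $\epsilon>0$.
\end{dfn}

If $\rho$ is positive on informative patterns, then an EI type is regular exactly when it has at least four states and all $0<s_e<1$, and a TN type is regular when all its rates are positive.

Under \emph{no common mechanism}, the recorded characters are independent, with distributions $q_{\theta_1},\dots,q_{\theta_N}$ for arbitrary unknown types on one tree. A \emph{mixture} on $T$ is an average of the $q_\theta$ with respect to any probability distribution on types on $T$. Mixing before filtering gives the same class of distributions, with different weights. In all statements, the types considered come from one of the two families.

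\section{Results}\label{sec:results}

We begin with a negative result. \citet{AHR2010} showed that filtering destroys identifiability on four taxa. When frequencies and edge lengths vary among characters, identifiability fails on larger trees too, and without any filtering.

\begin{thm}\label{thm:small}
Let $k\ge2$ and $4\le n\le7$. There are two distinct $n$-taxon trees, and a finite mixture of $k$-state EI mechanisms on each, with all $0<s_e<1$, that give the same distribution of labeled patterns.
\end{thm}

The two distributions remain equal after any common filter is applied. The proof is given in Appendix \ref{app:small}. One consequence is that the usual strategy of identifying each quartet from its own four taxa cannot succeed. Nevertheless, larger trees are identifiable.

\begin{thm}\label{thm:main}
In either the EI or the TN family, let $q$ be a mixture on a binary $n$-taxon tree $T$ that gives positive weight to regular types. Suppose $q$ is also a mixture, or a limit of mixtures, on a binary tree $T'$. Then
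\begin{enumerate}
\item[(a)] every large split of $T$ is a split of $T'$, and
\item[(b)] if $n\ge11$, then $T'=T$.
\end{enumerate}
\end{thm}

The rest of the mixture may consist of two- and three-state EI characters, invariable characters, or characters with some edges of length zero, in unknown proportions. In the EI family it may also include characters saturated on some edges. The proof occupies Appendices \ref{app:stats} and \ref{app:large}. We record some special cases.

\begin{cor}\label{cor:models}
A binary tree with $n\ge11$ taxa and positive, finite edge lengths is identifiable from all patterns, from variable patterns, or from informative patterns, under each of the following models:
\begin{enumerate}
\item[(a)] M$k$ with $k\ge4$;
\item[(b)] CAT with equal exchangeabilities on at least four states, with any distribution of strictly positive profiles;
\item[(c)] Tamura--Nei, with any distribution across sites of positive base frequencies and positive rate parameters.
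\end{enumerate}
This remains true under any variation of rates or edge lengths across sites that leaves all lengths positive and finite at a positive proportion of sites.
\end{cor}

With no common mechanism the number of parameters grows with the data, so consistency does not follow from identifiability by the standard likelihood argument. We construct an estimator directly. For an internal vertex $u$ and an edge at $u$, count the edges on a shortest path that starts at $u$, uses that edge, and ends at a leaf. The \emph{depth} $\delta$ of $T$ is the largest such count, so $\delta\le1+\log_2n$.

\begin{thm}\label{thm:est}
For each of the two families there is a method, running in time polynomial in $n$ and $N$, with the following property. Let $T$ be a binary tree with $n\ge11$ taxa and depth $\delta$. Suppose $N$ independent characters have arbitrary types on $T$, at least $\epsilon N$ of which are $\epsilon$-regular. Then the method returns $T$ with probability at least
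$$1-6n^9\exp\left(-N\epsilon^{22\delta+8}/512\right).$$
The method uses no knowledge of the types, of $\epsilon$, or of $\delta$.
\end{thm}

For fixed $\epsilon$, a number of characters polynomial in $n$ therefore suffices, and $O(\log n)$ suffice for trees of bounded depth. The proof is in Appendix \ref{app:est}.

\medskip

The chance that a trait is noticed may well depend on how common each of its states is. Call $\rho$ a \emph{count filter} if, on informative patterns, it depends only on the number of taxa in each state. Each character may have its own unknown count filter.

\begin{thm}\label{thm:count}
Let $q$ be a mixture of EI types with count filters on a binary tree $T$ with $n\ge14$ taxa. Suppose it gives positive weight to types having at least five states, all $0<s_e<1$, and $\rho>0$ on informative patterns. Then $q$ is not a mixture, or a limit of mixtures, of EI types with count filters on any other binary tree.
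\end{thm}

This is proved in Appendix \ref{app:count}.

\medskip

Some hypotheses of the kind in Theorem \ref{thm:main} are necessary. Two states do not suffice for any $n\ge 4$, by the result of \citet{SSH1994} recalled in the introduction. Pairing two independent characters from their mixtures gives ambiguous mixtures of four-state Kimura $3$-parameter processes, with one rate equal to zero. Hence the TN family cannot be replaced by all reversible processes. The tree must also be assumed binary, as we show at the end of Appendix \ref{app:small}.

On the other hand, we do not claim that $11$ is optimal. For the EI family, Theorems \ref{thm:small} and \ref{thm:main} leave the cases $n=8,9,10$ undecided. Nor do we know whether three states suffice when $n$ is large.

\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Non-identifiability of small trees}\label{app:small}

For a partition $\sigma$ of $X$, let $\Phi_\sigma(\pi)$ be the pattern distribution obtained by giving the blocks of $\sigma$ independent states with distribution $\pi$. We use the random cluster description of an EI mechanism \citep[Proposition 5]{CS2017}: cut each edge $e$ independently with probability $s_e$, let $\sigma$ be the resulting partition of the leaves, and sample from $\Phi_\sigma(\pi)$. The partitions arising from sets of cut edges are exactly the convex ones.

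\begin{lem}\label{lem:lift}
Fix $\pi$. Any convex combination of the $\Phi_\sigma(\pi)$, over all $\sigma$ convex on $T$ and with strictly positive coefficients, is a finite mixture of EI mechanisms on $T$ with all $0<s_e<1$.
\end{lem}

\begin{proof}
Divide the coefficient of each $\sigma$ equally among the edge sets that induce it. This gives a strictly positive distribution $\mu$ on edge sets. For an edge set $F$, let $\mu_F^t$ be the distribution of the cut set when $s_e=1-t$ on $F$ and $s_e=t$ elsewhere. As $t\to0$, $\mu_F^t$ tends to the point mass at $F$. For small $t>0$ the $\mu_F^t$ thus form a basis in which $\mu$ has positive coordinates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
First let $n=7$, and take
\begin{align*}
T&=((a,b),c,((u,u'),(v,v'))),\\
T'&=((a,c),b,((u,u'),(v,v'))).
\end{align*}
Let $T_0=(a,b,c,((u,u'),(v,v')))$ be their common contraction. A partition convex on $T_0$ is convex on both $T$ and $T'$. Choose a finite set $\mathcal P$ of strictly positive distributions on $k$ states such that, for each $i\le7$, the tensors $\pi^{\otimes i}$ with $\pi\in\mathcal P$ span the symmetric tensors of order $i$. This is possible because a homogeneous polynomial vanishing on the open simplex is zero. Put
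$$L=\operatorname{span}\{\Phi_\sigma(\pi)~|~\sigma\text{ convex on }T_0,\ \pi\in\mathcal P\}.$$

Let $\mathcal N$ be the set of partitions convex on $T$ but not on $T_0$, and let $\sigma\in\mathcal N$. The two ends of the contracted edge lie in the spans of different blocks of $\sigma$. So $\{a,b\}$ is a block, and the block $\beta$ containing $c$ also contains one of $u,u',v,v'$. Any further non-singleton block must then be $\{u,u'\}$ or $\{v,v'\}$.

Split $\beta$ into singletons to obtain $\sigma_0$. This partition is convex on $T_0$, and each of its blocks is a singleton or a cherry of $T$. Merging any collection of its blocks into one therefore gives a partition convex on $T$. Fix $\pi\in\mathcal P$, and sum $\Phi_{\sigma'}(\pi)$ over all $\sigma'$ obtained by merging exactly $|\beta|$ blocks of $\sigma_0$. The sum is supported on patterns constant on the blocks of $\sigma_0$, and is a symmetric function of the states of those blocks. By the choice of $\mathcal P$, it lies in $L$. It still does after we discard the terms convex on $T_0$. What remains is a sum over members of $\mathcal N$, one of which is $\sigma$.

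Adding these sums over all $\sigma\in\mathcal N$ and $\pi\in\mathcal P$ gives a vector $z\in L$ that is a strictly positive combination of all $\Phi_\sigma(\pi)$ with $\sigma\in\mathcal N$ and $\pi\in\mathcal P$. Let $z'\in L$ be the corresponding vector for $T'$. Write $z'-z=y-y'$, where $y$ and $y'$ are strictly positive combinations of all the listed generators of $L$. Then
$$z+y=z'+y'.$$
After normalization, Lemma \ref{lem:lift}, applied for each $\pi\in\mathcal P$, shows that the left side is a mixture of the required kind on $T$, and the right side is one on $T'$.

For $n=4,5,6$, marginalize over $7-n$ of the taxa $u,u',v,v'$. The induced trees are still distinct, and the induced mechanisms are EI with all $0<s_e<1$.
\end{proof}

For any $n\ge4$, the same argument applies when $T$ has a single internal edge, defining the cherry $\{a,b\}$, and $T'=T_0$ is the star tree. Here $\beta$ is the non-singleton block other than $\{a,b\}$, and $z'=0$. Thus non-binary trees are not in general identifiable.

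\section{Linear statistics free of state frequencies}\label{app:stats}

In this section we construct functions of a pattern whose expected sign can be read from the tree alone. They play the role of the linear tests of \citet{SV2007}.

Let $U$ and $W$ be disjoint sets of taxa, with $|W|=3$ and $|U|=3j$, where $j\in\{1,2\}$. Let $f$ and $g$ be functions of \emph{spins} $\xi\in\{\pm1\}^U$ and $\xi\in\{\pm1\}^W$, respectively. We require each to be unchanged when all its spins are reversed, and to vanish when all its spins are equal.

For an admissible pair $(A,B)$, identify each of $A$ and $B$ with $\{\pm1\}$. Set $h_{A,B}(x)=f(\xi_U)g(\xi_W)$ if all taxa of $U$ have states in $A$ and all taxa of $W$ have states in $B$, and set $h_{A,B}(x)=0$ otherwise. The choice of identifications does not matter. Define the statistic
$$f\star g=\sum_{(A,B)\text{ admissible}}h_{A,B}.$$
At most one term is non-zero, since $A$ and $B$ must be exactly the sets of states shown on $U$ and $W$. In the EI family, $f\star g$ depends only on the observed partition of the taxa.

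For distinct taxa $a,u,w$, put
$$\tau(a;u,w)=\xi_a(\xi_u-\xi_w).$$
We use three kinds of statistic, in each of which the taxa named are distinct:
\begin{align*}
h_0&=\tau(a;b,u)\star\tau(c;d,w),\\
h_1&=f_1\star\tau(c;d,w),\\
h_2&=f_2\star\tau(c;d,w),
\end{align*}
where
\begin{align*}
f_1&=\tau(a;b,u_1)\,\tau(v_1;v_2,u_2),\\
f_2&=\xi_a\xi_b(\xi_{v_1}\xi_{v_2}-\xi_{u_1}\xi_{u_2})+\xi_a\xi_{u_1}\xi_{v_1}(\xi_{u_2}-\xi_{v_2}).
\end{align*}
There are at most $3n^9$ such statistics, and each is bounded by $8$ in absolute value. The left side of \eqref{eq:intro} is one quarter of the expectation of a statistic $h_0$.

Call a partition $\sigma$ of $U\cup W$ \emph{separated} if no block meets both $U$ and $W$. Write $\av f_\sigma$ for the expectation of $f$ when the blocks in $U$ receive independent spins of mean $m$. Define $\av g_\sigma$ in the same way, with mean $m'$. Let $[a\sim b]$ be $1$ if $a$ and $b$ lie in the same block, and $0$ otherwise. Since $\av{\xi_a\xi_b}_\sigma=m^2+(1-m^2)[a\sim b]$, we have
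\begin{equation}\label{eq:tau}
\av{\tau(a;u,w)}_\sigma=(1-m^2)\left([a\sim u]-[a\sim w]\right).
\end{equation}
If every block in $U$ is contained in one of $\{a,b\}$, $\{u_1,u_2\}$, $\{v_1,v_2\}$, then these three pairs have independent spins, and
\begin{align}
\av{f_2}_\sigma&=\left(\av{\xi_a\xi_b}_\sigma-m^2\right)\left(\av{\xi_{v_1}\xi_{v_2}}_\sigma-\av{\xi_{u_1}\xi_{u_2}}_\sigma\right)\notag\\
&=(1-m^2)^2\,[a\sim b]\left([v_1\sim v_2]-[u_1\sim u_2]\right).\label{eq:f2}
\end{align}

\begin{dfn}
Suppose that for every separated partition $\sigma$ convex on $T$ there is a constant $\kappa(\sigma)$ such that, identically in $m$ and $m'$,
\begin{equation}\label{eq:kappa}
\av f_\sigma\av g_\sigma=\kappa(\sigma)(1-m^2)^j(1-m'^2).
\end{equation}
Then $f\star g$ is \emph{non-positive on $T$} if all these constants are at most $0$. It is \emph{positive on $T$} if they all lie in $\{0,1\}$ and at least one equals $1$.
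\end{dfn}

These properties depend only on the tree induced by $T$ on $U\cup W$. The next lemma connects them to the data.

\begin{lem}\label{lem:sign}
Let $\theta$ be a type on $T$, let $h=f\star g$, and let $\E_\theta$ denote expectation under $q_\theta$.
\begin{enumerate}
\item[(a)] If $h$ is non-positive on $T$, then $\E_\theta h\le0$.
\item[(b)] If $h$ is positive on $T$, then $\E_\theta h\ge0$. If also $\theta$ is $\epsilon$-regular and the span of $U\cup W$ has $\ell$ edges, then $\E_\theta h\ge\epsilon^{\ell+2}$.
\end{enumerate}
\end{lem}

\begin{proof}
With $\E$ denoting expectation before filtering,
$$\E_\theta h=\frac1{\E\rho}\sum_{(A,B)}\E[\rho\,h_{A,B}].$$
Fix an admissible pair $(A,B)$. Using \eqref{eq:decomp}, simulate an edge $e$ from state $i$ as follows. With probability $\Lambda_e(i,i)$ the edge is \emph{uncut} and the state is copied. With probability $K_e(i,i')$ it is \emph{cut} and the new state is $i'$. The state is then constant on each component left after removing the cut edges.

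Let $H$ record the set of cut edges and the state of each component, except that states in $A$ are recorded only as `$A$', and those in $B$ only as `$B$'. By properties (1) and (2), the probability of a complete history is a function of $H$, times a factor $\pi_i/\pi(A)$ for each component in a state $i\in A$, times a factor $\pi_i/\pi(B)$ for each component in a state $i\in B$. Given $H$, the spins of the $A$-components and $B$-components are therefore independent, with a common mean in each of the two groups.

Only those $H$ that put $U$ in $A$ and $W$ in $B$ contribute. Fix one, and let $\sigma$ be the partition its components induce on $U\cup W$. This is separated and convex on $T$. The pattern is necessarily informative, because at least three taxa have states in each of the two-element sets $A$ and $B$.

Among the components containing leaves, let $r$ and $r'$ count the $A$-components and the $B$-components of spin $+1$. Together with $H$, these counts determine the number of states shown, and hence $\rho$. Given $H$, $r$ and $r'$, the spins of these components are uniformly distributed over all assignments with those counts.

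We now replace $fg$ by a function $F$ of constant sign. If $\kappa(\sigma)=0$, take $F=0$. Otherwise $\sigma$ has at least $2j$ blocks in $U$ and two in $W$, since the degree of $\av f_\sigma$ or $\av g_\sigma$ is at most the number of blocks involved. Choose $2j$ blocks in $U$ and two in $W$, by a rule depending only on $\sigma$. Prescribe spin $+1$ for half of the chosen blocks in each set and $-1$ for the other half. Let $J_\sigma$ be the event that these spins occur, and take
$$F=4^{j+1}\kappa(\sigma)\mathbf 1_{J_\sigma}.$$
By \eqref{eq:kappa}, $F$ and $fg$ have the same expectation for all spin means $m,m'$. The binomial probabilities of the various values of $(r,r')$ are linearly independent polynomials in $m,m'$. Hence $F$ and $fg$ have the same conditional expectation given $(r,r')$, and so $\E[\rho fg\mid H]=\E[\rho F\mid H]$.

Averaging over $H$ gives
\begin{equation}\label{eq:master}
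\E[\rho\,h_{A,B}]=4^{j+1}\sum_{\sigma:\ \kappa(\sigma)\ne0}\kappa(\sigma)\,\E[\rho\,\mathbf 1_{\Omega_\sigma}].
\end{equation}
Here $\sigma$ ranges over separated convex partitions, and $\Omega_\sigma$ is the event that $U$ lies in $A$, $W$ lies in $B$, the induced partition is $\sigma$, and $J_\sigma$ holds. The assertions about signs follow.

For the lower bound, take the pair $(A,B)$ given by $\epsilon$-regularity and a convex $\sigma$ with $\kappa(\sigma)=1$. Within the span of $U\cup W$, leave the edges in the spans of the blocks uncut, and cut all others. Give the resulting components states in $A\cup B$ consistent with $\Omega_\sigma$. The vertex of the span nearest the root has distribution $\pi$, so this configuration has probability at least $\epsilon^{\ell+1}$. On it $\rho\ge\epsilon$. Since $\E\rho\le1$, the bound follows from \eqref{eq:master}.
\end{proof}

\section{Identifiability of larger trees}\label{app:large}

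By Lemma \ref{lem:sign}, what remains is combinatorial. Given $T\ne T'$, we must find a statistic that is positive on $T$ and non-positive on $T'$. We treat large splits first.

\begin{prop}\label{prop:six}
If $T$ has a large split that $T'$ lacks, then some statistic $h_0$ is positive on $T$ and non-positive on $T'$.
\end{prop}

\begin{proof}
In $T'$ the spans of the two sides of the split meet. So a path between two taxa on one side meets a path between two taxa on the other. Enlarge each pair to a triple on its own side. Label the triples $\{1,2,3\}$ and $\{4,5,6\}$ so that $T$ induces the tree
$$((1,2),3,(4,(5,6))).$$

Write $P'(i,j)$ for the path from $i$ to $j$ in $T'$. The spans of the triples in $T'$ are $P'(1,3)\cup P'(2,3)$ and $P'(4,5)\cup P'(4,6)$, and they meet. After interchanging $1$ with $2$, or $5$ with $6$, if necessary, we may assume that
\begin{equation}\label{eq:meet1}
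P'(1,3)\text{ meets }P'(4,6).
\end{equation}
Put $U=\{1,3,5\}$ and $W=\{2,4,6\}$. By \eqref{eq:meet1}, their spans in $T'$ meet as well. These spans are $P'(1,5)\cup P'(3,5)$ and $P'(4,2)\cup P'(6,2)$. So we can write $\{1,3\}=\{a,b\}$ and $\{4,6\}=\{c,d\}$ in such a way that
\begin{equation}\label{eq:meet2}
P'(a,5)\text{ meets }P'(c,2).
\end{equation}

Take $h_0=\tau(a;b,5)\star\tau(c;d,2)$. By \eqref{eq:tau}, equation \eqref{eq:kappa} holds for every separated partition, and only four have $\kappa\ne0$. Listing their non-singleton blocks,
$$\kappa(ab|cd)=\kappa(a5|c2)=1,\qquad \kappa(ab|c2)=\kappa(a5|cd)=-1.$$
The first two are not convex on $T'$, by \eqref{eq:meet1} and \eqref{eq:meet2}. Thus $h_0$ is non-positive on $T'$.

In the tree induced by $T$, the path from $a$ to $5$ passes through the neighbors of both $4$ and $6$, so it meets every path from $c$ to another leaf. Similarly, the path from $c$ to $2$ meets every path from $a$ to another leaf. Of the four partitions, only $ab|cd=13|46$ is convex on $T$. Thus $h_0$ is positive on $T$.
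\end{proof}

For cherries we need nine taxa. Say that a block \emph{crosses} a clade if it has members both inside and outside it. Any such block uses the edge defining the clade, so
\begin{equation}\label{eq:cross}
\text{in a convex partition, at most one block crosses a given clade.}
\end{equation}
We also need a simple fact about tree shapes.

\begin{lem}\label{lem:shape}
A rooted binary tree with at least $5$ leaves has four leaves inducing $(d,(v_1,(w,v_2)))$. One with at least $6$ leaves has five leaves inducing
$$(u_2,(d,(v_1,(w,v_2))))\qquad\text{or}\qquad((u_2,d),(v_1,(w,v_2))).$$
\end{lem}

\begin{proof}
In both cases the larger of the two subtrees at the root has at least three leaves. For the first claim, take three of them and a leaf $d$ of the smaller subtree. For the second, if the smaller subtree has at least two leaves, take two of them as $u_2,d$. Otherwise let $u_2$ be its only leaf, and apply the first claim to the larger subtree.
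\end{proof}

\begin{prop}\label{prop:nine}
Suppose $n\ge11$, $T\ne T'$, and every large split of $T$ is a split of $T'$. Then some statistic $h_1$ or $h_2$ is positive on $T$ and non-positive on $T'$. If $n\ge14$, a statistic $h_1$ can be used.
\end{prop}

\begin{proof}
Some split of $T$ is missing from $T'$, and it must be given by a cherry $\{a,b\}$. Let $C$ and $D$ be the two clades at the far end of the edge defining this cherry, with $|C|\le|D|$. Then $X=\{a,b\}\sqcup C\sqcup D$ and $|D|\ge5$. Every clade of $T$ with at least three taxa that is contained in $C$ or in $D$ defines a large split, and so is a clade of $T'$. In particular this is true of $D$.

Root $T'$ on the edge defining $D$. The sister clade of $a$ is a non-empty subset of $\{b\}\cup C$ other than $\{b\}$, so it contains a taxon $c\in C$. If $|C|\ge3$, then $C$ is a clade of $T'$ and the sister clade contains all of $C$, so any $c\in C$ will do.

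We will choose $d,w\in D$ and use $g=\tau(c;d,w)$. By \eqref{eq:tau}, a separated partition has $\av g_\sigma=0$ unless the block of $c$ is $\{c,d\}$ or $\{c,w\}$. In these two cases $\av g_\sigma$ equals $1-m'^2$ and $-(1-m'^2)$, respectively. From now on we consider only separated convex partitions having one of these two blocks. They have the following properties.
\begin{enumerate}
\item[(i)] On $T$, the block of $c$ crosses both $C$ and $D$. By \eqref{eq:cross}, neither $a$ nor $b$ shares a block with a taxon outside $\{a,b\}$.
\item[(ii)] On $T'$, the path from $c$ to $D$ passes through the neighbor of $a$. Hence $\{a\}$ is a block.
\end{enumerate}

\smallskip
\noindent\emph{Case 1: There is a clade $G\subseteq D$ of $T$ with $|G|\ge6$, and a taxon $u_1\notin G\cup\{a,b,c\}$.}
Choose $u_2,d,v_1,w,v_2\in G$ as in Lemma \ref{lem:shape}, and use $h_1$. On both trees $G$ is a clade crossed by the block of $c$. So no block meets both $\{a,b,u_1\}$ and $\{v_1,v_2,u_2\}$, and
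$$\av{f_1}_\sigma=(1-m^2)^2\left([a\sim b]-[a\sim u_1]\right)\left([v_1\sim v_2]-[v_1\sim u_2]\right).$$
On $T'$ this vanishes by (ii).

On $T$, property (i) shows that $\{u_1\}$ is a block. For either shape in Lemma \ref{lem:shape}, and either choice of the block of $c$, that block crosses a clade separating $u_2$ from $v_1,v_2$. So $\{u_2\}$ is a block too. If the block of $c$ is $\{c,w\}$, it also crosses a clade containing $v_2$ but not $v_1$, and then $\av{f_1}_\sigma=0$. Thus $\kappa(\sigma)=0$ except for the partition
\begin{equation}\label{eq:star}
ab\,|\,cd\,|\,v_1v_2\,|\,u_1\,|\,u_2\,|\,w,
\end{equation}
which has $\kappa=1$. This partition is convex on $T$, because $\{a,b\}$ is a cherry and $v_1,v_2$ lie in a clade containing none of $a,b,c,d$.

\smallskip
\noindent\emph{Case 2: $|C|=1$, and both subtrees $D_1,D_2$ at the root of $D$ have at least three leaves.}
Choose leaves that in $T$ induce $(u_1,(d,u_2))$ within $D_1$ and $(v_1,(w,v_2))$ within $D_2$, and use $h_2$. On both trees, the block of $c$ crosses $D$ and one of the clades $D_1,D_2$. By \eqref{eq:cross}, each block in $U$ lies in one of $\{a,b\}$, $\{u_1,u_2\}$, $\{v_1,v_2\}$, so \eqref{eq:f2} applies. On $T'$ it gives zero, by (ii).

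On $T$, the block $\{c,d\}$ forces $[u_1\sim u_2]=0$, and the block $\{c,w\}$ forces $[v_1\sim v_2]=0$. Taking account of the sign of $\av g_\sigma$, we find
$$\kappa(\sigma)=[a\sim b][v_1\sim v_2]\qquad\text{or}\qquad\kappa(\sigma)=[a\sim b][u_1\sim u_2],$$
respectively. The value $1$ is attained by the convex partition \eqref{eq:star}.

\smallskip
\noindent\emph{Case 3: $|C|\ge3$.}
Choose leaves that in $T$ induce $(u_1,(c,u_2))$ within $C$ and, by Lemma \ref{lem:shape}, $(d,(v_1,(w,v_2)))$ within $D$. Use $h_2$. On both trees the block of $c$ crosses the clades $C$ and $D$, so \eqref{eq:f2} again applies, and again gives zero on $T'$. On $T$ we always have $[u_1\sim u_2]=0$, and the block $\{c,w\}$ forces $[v_1\sim v_2]=0$. So $\kappa=0$ except for the convex partition \eqref{eq:star}, where $\kappa=1$.

\smallskip
These cases are exhaustive. If $|C|=1$, then $|D|\ge8$. Either Case 2 holds, or one subtree at the root of $D$ has at least six leaves. In the latter event Case 1 holds, with $G$ that subtree and $u_1$ in the other. If $|C|=2$, then $|D|\ge7$, and Case 1 holds with $G=D$ and $u_1\in C\smallsetminus\{c\}$. Otherwise Case 3 holds.

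Finally, let $n\ge14$. If $|C|=1$, then $|D|\ge11$, so one subtree at the root of $D$ has at least six leaves. If $|C|\ge2$, then $|D|\ge6$, and we may take $G=D$. Case 1 therefore always applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If the conclusion of (a) or (b) fails, then Proposition \ref{prop:six} or \ref{prop:nine} gives a statistic $h$ that is positive on $T$ and non-positive on $T'$. By Lemma \ref{lem:sign}(b), its expectation under $q$ is strictly positive. By Lemma \ref{lem:sign}(a), its expectation is at most $0$ under every mixture on $T'$, and hence under every limit of such mixtures. This is a contradiction.
\end{proof}

\section{Consistent estimation}\label{app:est}

We estimate the subtree on each set of $11$ taxa, and assemble the best-supported estimates. The assembly uses the short quartets and closure argument of \citet{ESSW1999}, whose proof we include in the form needed.

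To \emph{close} a set of recorded quartets, repeat the following step for as long as it adds something. If exactly one binary tree on some five taxa displays all quartets recorded on those taxa, record all quartets of that tree. This takes polynomial time. If the initial quartets are displayed by $T$, so are all those added.

For each directed edge with internal tail, let its \emph{representative} be the nearest leaf in the direction of the edge, with ties broken by a fixed order on $X$. If the head of the edge is internal, the representative is also that of one of the two edges continuing from the head. Each internal edge has a \emph{representative quartet}, formed from the representatives of the four adjacent edges, directed away from it.

\begin{lem}[\citealp{ESSW1999}]\label{lem:close}
If a set of quartets of $T$ includes all representative quartets, then its closure consists of all quartets of $T$.
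\end{lem}

\begin{proof}
We use induction on $n$, allowing any choice of representatives with the continuation property just noted. The case $n=4$ is trivial. Let $\{x,y\}$ be a cherry, where $x$ represents the internal edge directed into it. Then $y$ occurs in just one representative quartet, $xy|cd$, where $c$ and $d$ lie in the two clades $C,D$ adjacent to the cherry. By induction, the closure contains all quartets of $T$ not involving $y$.

Any two quartets of the form $xy|uv$ and $xu|vz$ determine a tree on five taxa. Starting from $xy|cd$, this rule yields $xy|cd'$ for all $d'\in D$. It then yields $xy|c'd'$ for all $c'\in C$ and $d'\in D$, and then $xy|uv$ for all distinct $u,v\in C\cup D$. Finally, label any three taxa of $C\cup D$ so that $T$ displays $xu|vz$. One more application gives the quartet on $\{y,u,v,z\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
For each statistic $h$ of Appendix \ref{app:stats}, let $\hat h$ be its average over the $N$ characters. For each set $Y$ of $11$ taxa and each binary tree $t$ on $Y$, define
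$$\Delta(t)=\max\left(\{0\}\cup\{\hat h~|~h\text{ uses only taxa of }Y\text{ and is non-positive on }t\}\right).$$
Let $t_Y$ minimize $\Delta$. Let the \emph{support} of $Y$ be the minimum of $\Delta$ over the remaining trees on $Y$.

Process the sets $Y$ in order of decreasing support. For each, record the quartets of $t_Y$ and close the recorded set. Stop as soon as every four taxa have a recorded quartet. Return the tree displaying the recorded quartets, or an arbitrary tree if there is none. The number of trees and of statistics on $11$ taxa is constant, so the method runs in polynomial time.

Put $\gamma=\epsilon^{11\delta+4}$. The characters are independent and $|h|\le8$. By the inequality of \citet{Hoeffding1963} and a union bound, all the statistics satisfy $|\hat h-\E\hat h|<\gamma/2$, except with probability at most $6n^9\exp(-N\gamma^2/512)$. Assume that they do.

By Lemma \ref{lem:sign}(a), the true induced tree on any $Y$ has $\Delta<\gamma/2$. Hence $t_Y$ is correct whenever the support of $Y$ exceeds $\gamma/2$.

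Now consider a representative quartet. Its span has at most $4\delta+1$ edges. Add seven taxa one at a time, each being the representative of an edge leaving the current span. This gives a set $Y$ of $11$ taxa whose span has at most $11\delta+1$ edges. Let $t$ be an incorrect tree on $Y$. Propositions \ref{prop:six} and \ref{prop:nine}, applied on $Y$, give a statistic $h$ that is positive on $T$ and non-positive on $t$. By Lemma \ref{lem:sign}(b),
$$\E\hat h\ge\epsilon\cdot\epsilon^{11\delta+3}=\gamma,$$
so $\Delta(t)>\gamma/2$. Thus $Y$ has support exceeding $\gamma/2$.

The sets with support exceeding $\gamma/2$ are processed first. They contribute only quartets of $T$, and together they contribute every representative quartet. By Lemma \ref{lem:close}, the method stops before it reaches any other set, and returns $T$.
\end{proof}

\section{Filters depending on state counts}\label{app:count}

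The proof of Lemma \ref{lem:sign} does not apply to count filters, because permuting the spins of components of different sizes changes the state counts. We avoid this by exchanging only the states of single taxa.

\begin{proof}[Proof of Theorem \ref{thm:count}]
Let $T'\ne T$. Since $n\ge14$, Proposition \ref{prop:six} or Case 1 of Proposition \ref{prop:nine} gives a statistic $h=f\star g$ that is positive on $T$ and non-positive on $T'$. In it, $fg$ is a product of factors $\tau(x;y,z)$ on disjoint triples.

Call such a factor \emph{inactive} for $\sigma$ if $y$ and $z$ lie in the same block, or if $\{y\}$ and $\{z\}$ are both blocks. We claim that every separated partition $\sigma$ convex on $T$ or on $T'$ satisfies one of the following.
\begin{enumerate}
\item[(i)] $\kappa(\sigma)=0$, and some factor is inactive.
\item[(ii)] $\kappa(\sigma)=\pm1$, and each triple consists of the blocks $xy|z$ or $xz|y$. The product $\kappa(\sigma)fg$ is then non-negative for every assignment of spins to blocks, and positive for some.
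\end{enumerate}
Indeed, if the factor on $W$ is inactive, then (i) holds. If it is not, then no block meets two different triples. This is automatic for $h_0$, and was shown in Case 1 for $h_1$. Of the five partitions of a triple, three make its factor inactive and give $0$ in \eqref{eq:tau}. For $xy|z$ the factor equals $1-\xi_y\xi_z\ge0$, and for $xz|y$ it equals $\xi_y\xi_z-1\le0$. These signs agree with those in \eqref{eq:tau}, which proves the claim.

Let $h^\circ$ equal $h$ if no taxon outside $U\cup W$ shares a state with a taxon in $U\cup W$, and equal $0$ otherwise. This is a function of the observed partition. Since $f$ and $g$ vanish on constant spins, $h^\circ$ is the sum over $(A,B)$ of $h_{A,B}$ times the indicator that no taxon outside $U\cup W$ has its state in $A\cup B$.

Consider an EI type with a count filter on $T$ or $T'$. Fix $(A,B)$ and condition on $H$ as in Lemma \ref{lem:sign}. We may assume that $H$ puts $U$ in $A$, $W$ in $B$, and all other taxa in neither. The pattern is then informative, and the components meeting $U\cup W$ contain no other leaves. Let $\sigma$ be the induced partition.

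In case (i), take an inactive factor $\tau(x;y,z)$. If $y$ and $z$ share a block, then $fg=0$. Otherwise, interchange the spins of their two components. This preserves the conditional probability and all state counts, and hence $\rho$, but reverses the sign of $fg$. Either way, $\E[\rho fg\mid H]=0$. In case (ii), $\kappa(\sigma)\E[\rho fg\mid H]\ge0$.

It follows that $\E_\theta h^\circ\le0$ for every type on $T'$, and $\E_\theta h^\circ\ge0$ for every type on $T$. Now let $\theta$ be one of the types on $T$ specified in the theorem, and take a convex $\sigma$ with $\kappa(\sigma)=1$. Cut all edges outside the spans of its blocks. Give the blocks spins for which $fg>0$, and give every other component a fifth state. This history has positive probability and $\rho>0$, so $\E_\theta h^\circ>0$.

Thus $h^\circ$ has positive expectation under $q$, and non-positive expectation under every mixture, or limit of mixtures, on $T'$.
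\end{proof}

\begin{thebibliography}{99}

\bibitem[Allman et al.(2010)]{AHR2010}
Allman, E.S., Holder, M.T., Rhodes, J.A., 2010. Estimating trees from filtered data: identifiability of models for morphological phylogenetics. J. Theor. Biol. 263, 108--119. arXiv:0905.4542.

\bibitem[Casanellas and Steel(2017)]{CS2017}
Casanellas, M., Steel, M., 2017. Phylogenetic mixtures and linear invariants for equal input models. J. Math. Biol. 74, 1107--1138. Numbering as in arXiv:1602.04671.

\bibitem[Cavender(1989)]{Cavender1989}
Cavender, J.A., 1989. Mechanized derivation of linear invariants. Mol. Biol. Evol. 6, 301--316.

\bibitem[Erd\H{o}s et al.(1999)]{ESSW1999}
Erd\H{o}s, P.L., Steel, M.A., Sz\'ekely, L.A., Warnow, T.J., 1999. A few logs suffice to build (almost) all trees (I). Random Structures Algorithms 14, 153--184.

\bibitem[Felsenstein(1978)]{Felsenstein1978}
Felsenstein, J., 1978. Cases in which parsimony or compatibility methods will be positively misleading. Syst. Zool. 27, 401--410.

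\bibitem[Felsenstein(1981)]{Felsenstein1981}
Felsenstein, J., 1981. Evolutionary trees from DNA sequences: a maximum likelihood approach. J. Mol. Evol. 17, 368--376.

\bibitem[Goloboff et al.(2019)]{Goloboff2019}
Goloboff, P.A., Pittman, M., Pol, D., Xu, X., 2019. Morphological data sets fit a common mechanism much more poorly than DNA sequences and call into question the Mkv model. Syst. Biol. 68, 494--504.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13--30.

\bibitem[Lake(1987)]{Lake1987}
Lake, J.A., 1987. A rate-independent technique for analysis of nucleic acid sequences: evolutionary parsimony. Mol. Biol. Evol. 4, 167--191.

\bibitem[Lartillot and Philippe(2004)]{LP2004}
Lartillot, N., Philippe, H., 2004. A Bayesian mixture model for across-site heterogeneities in the amino-acid replacement process. Mol. Biol. Evol. 21, 1095--1109.

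\bibitem[Lewis(2001)]{Lewis2001}
Lewis, P.O., 2001. A likelihood approach to estimating phylogeny from discrete morphological character data. Syst. Biol. 50, 913--925.

\bibitem[Matsen and Steel(2007)]{MS2007}
Matsen, F.A., Steel, M., 2007. Phylogenetic mixtures on a single tree can mimic a tree of another topology. Syst. Biol. 56, 767--775.

\bibitem[Mossel and Roch(2012)]{MR2012}
Mossel, E., Roch, S., 2012. Phylogenetic mixtures: concentration of measure in the large-tree limit. Ann. Appl. Probab. 22, 2429--2459.

\bibitem[Nylander et al.(2004)]{Nylander2004}
Nylander, J.A.A., Ronquist, F., Huelsenbeck, J.P., Nieves-Aldrey, J.L., 2004. Bayesian phylogenetic analysis of combined data. Syst. Biol. 53, 47--67.

\bibitem[Rhodes and Sullivant(2012)]{RS2012}
Rhodes, J.A., Sullivant, S., 2012. Identifiability of large phylogenetic mixture models. Bull. Math. Biol. 74, 212--231.

\bibitem[Semple and Steel(2003)]{SS2003}
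Semple, C., Steel, M., 2003. Phylogenetics. Oxford University Press, Oxford.

\bibitem[Steel(2011)]{Steel2011}
Steel, M., 2011. Can we avoid ``SIN'' in the house of ``no common mechanism''? Syst. Biol. 60, 96--109.

\bibitem[Steel et al.(1994)]{SSH1994}
Steel, M.A., Sz\'ekely, L.A., Hendy, M.D., 1994. Reconstructing trees when sequence sites evolve at variable rates. J. Comput. Biol. 1, 153--163.

\bibitem[\v{S}tefankovi\v{c} and Vigoda(2007)]{SV2007}
\v{S}tefankovi\v{c}, D., Vigoda, E., 2007. Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions. J. Comput. Biol. 14, 156--189.

\bibitem[Tamura and Nei(1993)]{TN1993}
Tamura, K., Nei, M., 1993. Estimation of the number of nucleotide substitutions in the control region of mitochondrial DNA in humans and chimpanzees. Mol. Biol. Evol. 10, 512--526.

\bibitem[Tuffley and Steel(1997)]{TS1997}
Tuffley, C., Steel, M., 1997. Links between maximum likelihood and maximum parsimony under a simple model of site substitution. Bull. Math. Biol. 59, 581--607.

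\bibitem[Yourdkhani et al.(2021)]{YAR2021}
Yourdkhani, S., Allman, E.S., Rhodes, J.A., 2021. Parameter identifiability for a profile mixture model of protein evolution. J. Comput. Biol. 28, 570--586.

\end{thebibliography}

\end{document}
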